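\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\renewcommand{\L}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mld}{mld}

\title{Counting local maxima in linear covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum likelihood degree of a linear covariance model counts complex critical points.
We ask how many of these can be positive definite local maxima.
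For $m$-dimensional models of $n\times n$ matrices with $2\le m\le n^2/81$, the largest
number of strict local maxima and the generic ML degree both lie between
$(cn/\sqrt m)^{m-1}$ and $(Cn/\sqrt m)^{m-1}$, for absolute constants $c,C>0$.
We also show that the ML degree is odd for every real linear space that contains a positive definite matrix.
For positive definite data, a hyperplane has at most two strict local maxima in the cone,
and all real critical points of a binary Brownian motion tree model are positive definite.
\end{abstract}

\maketitle

\section{Introduction}

A Gaussian linear covariance model is specified by a linear space $\L$ of real symmetric
$n\times n$ matrices that contains a positive definite matrix. These models go back to
Anderson~\cite{And}. They include Toeplitz matrices, variance components, and Brownian motion on trees.
Their log-likelihood function is not concave. Sturmfels, Timme and Zwiernik~\cite{STZ} locate its
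local maxima by computing all complex critical points. The number of these points is the
maximum likelihood degree (ML degree) of $\L$.

In their experiments, very few of the critical points are local maxima.
For generic models with $n=5$, the ML degree goes up to $1661$, but no more than five
positive definite local maxima were seen \cite[Table 3]{STZ}.
Is there a structural reason for this gap, or can the local maxima keep pace with the ML degree?

Earlier work treats small models or large samples. Drton and Richardson~\cite{DR} found multiple
local maxima in a model with four variables. Zwiernik, Uhler and Richards~\cite{ZUR} showed that
estimation behaves like a convex problem when a large sample is drawn from the model.
Coons, Marigliano and Ruddy~\cite{CMR} computed the generic ML degree for $m=\dim\L=2$, and they asked
how many critical points can be real. Manivel~\cite{Man} computed it for $m=3,4$.
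The dual ML degree is known for generic spaces of all dimensions~\cite{MMMSV}.

We show that the local maxima do keep pace. Let $M(n,m)$ be the largest number of strict
local maxima in the positive definite cone, over all models of dimension $m\ge2$ and all positive definite data.
Let $\mld(n,m)$ be the generic ML degree. Then
\begin{equation}\label{eq:main}
\Bigl\lfloor \frac{n}{9\sqrt m}\Bigr\rfloor^{m-1}\;\le\; M(n,m)\;\le\;\mld(n,m)\;\le\;
\Bigl(\frac{500\,n}{\sqrt m}\Bigr)^{m-1}.
\end{equation}
In particular, for fixed $m$, a fraction of the complex critical points that is independent of $n$ can be local maxima.
If $m$ is allowed to vary, then the largest number of strict local maxima is $2^{\Theta(n^2)}$.

Section~\ref{sec2} sets up the problem and solves it exactly for $m=2$.
In Section~\ref{sec3} we explain a pattern in the tables of \cite{STZ} that seems to have gone
unremarked: every ML degree listed there is odd. We prove that this holds for all linear covariance models.
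Section~\ref{sec4} derives the upper bound in \eqref{eq:main} from Kazarnovskii's theorem.
The lower bound is proved in Section~\ref{sec5}. The model constructed there can be chosen to work
for all data in a prescribed compact set of positive definite matrices.

The last two sections settle questions about local maxima that were raised in \cite[Section 6]{STZ}.
For hyperplanes, the experiments suggested that the local maximum is unique.
Section~\ref{sec6} shows that the sharp bound is two when $n\ge 4$.
For binary trees, they suggested that every real local maximum is positive definite.
Section~\ref{sec7} proves this for all models of dual ML degree one.

\section{Critical Points and Modes}\label{sec2}

We write $\S^n$ for the space of real symmetric $n\times n$ matrices, with the trace inner product,
and $\S^n_+$ for the open cone of positive definite matrices. A \emph{model} is a linear subspace
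$\L\subseteq\S^n$ such that $\L_+=\L\cap\S^n_+$ is nonempty. The \emph{data} is a matrix $S\in\S^n_+$.
With $K=\Sigma^{-1}$, the log-likelihood function is
$$\ell(\Sigma)\;=\;-\log\det\Sigma-\tr(SK).$$
By \cite[Proposition 3.1]{STZ}, its critical points on $\L$ are the solutions of
\begin{equation}\label{eq:score}
\Sigma\in\L,\qquad K\Sigma=I_n,\qquad KSK-K\in\L^\perp .
\end{equation}
For generic $S$, all complex solutions are nondegenerate \cite[Lemma 2.5]{DGS}. Their number is the
ML degree $\mld(\L)$. Nondegenerate solutions survive a perturbation of $\L$, so
$\mld(\L)\le\mld(n,m)$. All counts are unchanged when one congruence $\Sigma\mapsto g\Sigma g^T$
is applied to both $\L$ and $S$.

A \emph{mode} is a strict local maximum of $\ell$ on $\L_+$. If $(\L,S)$ has $k$ modes,
then every nearby pair has at least $k$ local maxima, and these are modes if the data is generic.
Hence it suffices to prove upper bounds for generic pairs.

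\begin{prop}\label{prop:morse}
The number of modes is at most $(\mld(\L)+1)/2$.
\end{prop}

\begin{proof}
Let $S$ be generic. Then $-\ell$ is a Morse function with compact sublevel sets on the connected manifold $\L_+$.
If it has $k$ local minima, then it has at least $k-1$ critical points of index one.
\end{proof}

It is convenient to eliminate the scale of $\Sigma$. The function
\begin{equation}\label{eq:h}
h_S(\Sigma)\;=\;\det\Sigma\cdot\tr(SK)^n
\end{equation}
is homogeneous of degree zero, and $\max_{t>0}\ell(t\Sigma)=-\log h_S(\Sigma)+n\log n-n$.
Critical points of $\ell$ correspond to critical points of $\log h_S$ on the projective space $\mathbb P\L$.
Local maxima of $\ell$ on $\L_+$ correspond to local minima of $h_S$.
Two properties of $h_S$ on $\L_+$ will be used. First, it is at least $\lambda_{\min}(S)^n$ times the condition number of
$\Sigma$. Second,
\begin{equation}\label{eq:robust}
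\kappa^{-1}S\preceq S'\preceq\kappa S\qquad\hbox{implies}\qquad
\kappa^{-n}h_S\le h_{S'}\le\kappa^{n}h_S .
\end{equation}

\begin{exmp}[Pencils]\label{ex:pencil}
Let $R$ be large, let $\L$ be spanned by the matrices $\Sigma(x)=\diag(x+R,\,x+R^2,\ldots,x+R^n)$,
and let $S=\diag(R^{1/2},R^{2/2},\ldots,R^{n/2})$. Put $x=R^\xi$. As $R\to\infty$, the function
$\log_R h_S$ converges to
$$\sum_{j=1}^n\max(\xi,j)\;+\;n\cdot\max_{j}\bigl(j/2-\max(\xi,j)\bigr).$$
For $1\le i\le n-1$, this limit has slope $i-n<0$ on $[i,i+\frac12]$ and slope $i>0$ on $[i+\frac12,i+1]$.
So there are $n-1$ modes, with $n-2$ further critical points between them.
Since $\mld(n,2)=2n-3$ by \cite{CMR}, Proposition~\ref{prop:morse} is sharp and $M(n,2)=n-1$.
\end{exmp}

Here is our main result. We have not tried to optimize the constants.

\begin{thm}\label{thm:main}
The inequalities \eqref{eq:main} hold whenever $2\le m\le\binom{n+1}{2}$.
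\end{thm}

The middle inequality follows from Proposition~\ref{prop:morse}. The other two are
Theorems~\ref{thm:upper} and~\ref{thm:lower}. The lower bound is trivial when $m$ is a large
fraction of $n^2$, but direct sums cover much of that range.

\begin{cor}
If $2\le m=o(n^2)$, then $\log M(n,m)/\log\mld(n,m)\to1$ as $n\to\infty$.
If $\varepsilon>0$ is fixed and $\varepsilon n^2\le m\le(\frac12-\varepsilon)n^2$, then $M(n,m)=2^{\Theta(n^2)}$.
\end{cor}

\begin{proof}
Only the lower bound in the second claim is not immediate from \eqref{eq:main}.
Set $n_1=\lfloor\varepsilon n\rfloor$ and $m_1=\lfloor (n_1/18)^2\rfloor$. For large $n$, some model of dimension $m_1$ in
$\S^{n_1}$ has at least $2^{m_1-1}$ modes. Since $1\le m-m_1\le (n-n_1)^2/2$, there is a model of dimension $m-m_1$ in
$\S^{n-n_1}$ that contains the identity matrix. That matrix is a mode when it is also the data.
Now form the direct sum of the two models and of their data. The two log-likelihood functions add.
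\end{proof}

\section{The ML Degree is Odd}\label{sec3}

The dual ML degrees in Tables 1, 2 and 5 of \cite{STZ} take both parities. The ML degrees do not.
For diagonal models, this can be read off from the matroid formula of
Eur, Fife, Samper and Seynnaeve~\cite{EFSS}. The general reason is the interlacing of zeros and poles of $\tr(SK)$.

\begin{thm}\label{thm:odd}
If a linear space $\L\subseteq\S^n$ contains a positive definite matrix, then its ML degree is odd.
\end{thm}

\begin{proof}
Let $\chi$ be the Euler characteristic with compact supports of semialgebraic sets.
It is additive, and a semialgebraic map whose fibers all have $r$ points multiplies it by $r$
\cite[Chapter 4]{vdD}. Hence $\chi$ is even for a set with a fixed-point-free semialgebraic involution.
On complex varieties, $\chi$ is the usual Euler characteristic.

We use a theorem of Di Rocco, Gustafsson and Schaffler \cite[Theorem 4.2]{DGS}.
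Let $X$ be an irreducible projective variety of symmetric matrices $K$ that is smooth outside $\{\det K=0\}$.
For generic $S$, the number of critical points of $\log\det K-\tr(SK)$ on the cone over $X$ equals
$(-1)^{\dim X}\chi\bigl(X\setminus\{\det K\cdot\tr(SK)=0\}\bigr)$.
Apply this to the variety of inverses of matrices in $\L_\C=\L\otimes\C$, with a generic $S\in\S^n_+$. We obtain
$\mld(\L)=\pm\chi(V)$, where
$$V\;=\;\bigl\{\Sigma\in\L_\C\,:\,\det\Sigma\ne0\ \hbox{ and }\ \tr(S\Sigma^{-1})=1\bigr\}.$$
Complex conjugation shows that $\chi(V)\equiv\chi(V_\R)$ modulo $2$, where $V_\R$ is the set of real points.

After a congruence, we have $I_n\in\L$. Let $\L_0$ be the space of traceless matrices in $\L$, and project
$V_\R$ to $\L_0$ along $I_n$. Suppose $U\in\L_0$ has $r$ distinct eigenvalues $\lambda_i$, with spectral projections $P_i$.
The fiber over $U$ consists of the matrices $U+tI_n$ with
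$$\sum_{i=1}^r\frac{\tr(SP_i)}{t+\lambda_i}\;=\;1 .$$
All numerators are positive. So the left side decreases from $+\infty$ to $-\infty$ between consecutive poles,
it decreases from $+\infty$ to $0$ after the last pole, and it is negative before the first.
The fiber therefore has exactly $r$ points. If $\L_{0,r}$ is the set of matrices in $\L_0$
with $r$ distinct eigenvalues, then
$$\chi(V_\R)\;=\;\sum_{r=1}^n r\cdot\chi(\L_{0,r}).$$
The set $\L_{0,1}=\{0\}$ contributes $1$. All other terms are even, because $U\mapsto-U$ acts on
$\L_{0,r}$ without fixed points for $r\ge2$.
\end{proof}

Every odd positive integer occurs, since $\mld(n,2)=2n-3$. The hypothesis on $\L$ cannot be dropped.
For instance, on the plane $\{\sigma_{11}=0\}$ in $\S^2$, the function $\ell$ is affine-linear in $\sigma_{22}$
with nonzero slope, so the ML degree is zero.

The dual estimator for $3\times3$ Toeplitz matrices is given by the quadratic formula
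\cite[Example 3.5]{STZ}. This has no analogue for the maximum likelihood estimator.

\begin{cor}
If a solution of \eqref{eq:score} for a model $\L$ can be expressed in the indeterminates $s_{ij}$ by field operations and square roots,
then $\mld(\L)=1$.
\end{cor}

\begin{proof}
The variety of pairs $(\Sigma,S)$ satisfying \eqref{eq:score} is irreducible, as it is parametrized by
$S=\Sigma+\Sigma A\Sigma$ with $A\in\L^\perp$. Hence the coordinates of a solution generate an extension of $\C(s_{ij})$ of degree
$\mld(\L)$. This degree is both odd and a power of two.
\end{proof}

\section{An Upper Bound}\label{sec4}

B\'ezout's theorem bounds the ML degree by $(2n)^{m-1}$. We gain a factor of order $\sqrt m$ in each dimension
by counting solutions in the group ${\rm GL}_n(\C)$.

\begin{thm}\label{thm:upper}
Every model of dimension $m\ge2$ in $\S^n$ has ML degree at most $(500\,n/\sqrt m)^{m-1}$.
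\end{thm}

Set $N=n^2$ and $\phi(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)^2$ for $\lambda\in\R^n$.
Kazarnovskii's theorem \cite{Kaz}, in the form of \cite[Theorem 4.6]{KK}, says the following.
Take a generic matrix coefficient from each of $N$ rational representations of ${\rm GL}_n(\C)$.
The number of common zeros in the group is obtained by evaluating the polarization of
$P\mapsto c_n\int_P\phi\,d\lambda$ at the $N$ weight polytopes. Here $c_n$ depends only on $n$.
This number also bounds the isolated zeros of any special system, since these survive perturbations.

Affine-linear functions of $\Sigma$ have the weight polytope $\Delta={\rm conv}\{0,e_1,\ldots,e_n\}$.
Those of $K=\Sigma^{-1}$ have the polytope $-\Delta$. Let $g_j$ be the number of solutions to $N-j$ generic
affine-linear equations in $\Sigma$ and $j$ such equations in $K$. Thus $g_0=1$.

\begin{prop}\label{prop:gen}
We have $\sum_j g_jz^j=\det(I_n+QHQ^T)$, where $Q_{ai}=\binom ai$ and $H_{ij}=\binom{i+j}{i}z^{i+j+1}$,
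and the rows and columns are indexed by $0,\ldots,n-1$.
\end{prop}

\begin{proof}
For $a,b\ge0$, the polytope $a\Delta-b\Delta$ consists of the vectors whose positive entries sum to at most $a$
and whose negative entries sum to at least $-b$. By Kazarnovskii's theorem,
$$c_n\int_{a\Delta-b\Delta}\phi\,d\lambda\;=\;\sum_j\binom Nj g_j\,a^{N-j}b^j .$$
Fix $z>0$, and integrate both sides against $z^{-1}e^{-a-b/z}\,da\,db$. This gives
$$c_n\int_{\R^n}\phi(\lambda)\prod_{i=1}^n\omega(\lambda_i)\,d\lambda\;=\;N!\,\sum_jg_jz^j,$$
where $\omega(t)=e^{-t}$ for $t\ge0$ and $\omega(t)=e^{t/z}$ for $t<0$.
By Andr\'eief's identity, the left side is a constant multiple of the Gram determinant, for the weight $\omega$,
of the Laguerre polynomials $L_a(t)=\sum_i\binom ai(-t)^i/i!$ with $0\le a<n$.
These are orthonormal on the positive axis. The negative axis contributes $QHQ^T$ to the Gram matrix.
The constant is found by letting $z\to0$.
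\end{proof}

For example, when $n=2$ the determinant is $1+2z+2z^2+2z^3+z^4$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $S$ be generic. Choose an affine hyperplane in $\L_\C\setminus\{0\}$ that meets the line through each critical point.
It is cut out in $\C^{n\times n}$ by $N-m+1$ affine-linear equations. On this hyperplane, the critical points of $\log h_S$
are isolated solutions of
$$\tr(SK)\tr(KU)\;=\;n\tr(SKUK),$$
where $U$ runs over a basis of its direction space. These are $m-1$ quadrics in $K$, so they belong to the
weight polytope $-2\Delta$. Multilinearity gives $\mld(\L)\le2^{m-1}g_{m-1}$.

For $z>0$ the matrix $H$ is a Gram matrix. The Cauchy--Schwarz inequality and $\sum_i2^{-i-1}\le1$ imply
$H\preceq\diag(2^{i+1}H_{ii})$. Moreover,
$$H_{ii}\le4^iz^{2i+1}\qquad\hbox{and}\qquad
(Q^TQ)_{ii}\;\le\;\frac{n^{2i+1}}{(2i+1)\,i!^2}\;\le\;\frac{4^i\,n^{2i+1}}{(2i+1)!}.$$
We use $\det(I+AB)=\det(I+BA)$ and Hadamard's inequality. Since $2\cdot32^i\le6^{2i+1}$ and $p!\ge(p/e)^p$, we find
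$$\sum_jg_jz^j\;\le\;\prod_{p\ \rm odd}\Bigl(1+\frac{(6nz)^p}{p!}\Bigr)\;\le\;
\prod_{p\ \rm odd}\bigl(1+(w/p)^p\bigr),\qquad\hbox{where }w=6enz .$$
Each factor on the right is at most $(1+w/p)^p\le e^w$, and at most $w+\frac12$ of them have $p\le2w$.
The others are at most $\exp(2^{-p})$. So the product is at most $\exp(w^2+w/2+1)$.
Choose $w=\sqrt m/2$. Then the exponent is at most $2(m-1)$, and hence
$g_{m-1}\le(12e^3n/\sqrt m)^{m-1}$. The theorem follows because $24e^3<500$.
\end{proof}

\section{Many Local Maxima}\label{sec5}

We now prove the lower bound, in a form that does not require fine tuning of the data.

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $q\ge1$ be integers with $n\ge9q\sqrt m$, and let $\mathcal K\subset\S^n_+$ be compact.
There is a model $\L\subset\S^n$ of dimension $m$ such that $\ell$ has at least $q^{m-1}$ local maxima on $\L_+$
for every $S\in\mathcal K$.
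\end{thm}

For generic $S$ these local maxima are modes, so this completes the proof of Theorem~\ref{thm:main}.
The experiments in \cite[Section 6]{STZ} draw $S$ from a fixed Wishart distribution.
By Theorem~\ref{thm:lower}, a suitable model would show at least $q^{m-1}$ modes with probability as close to one as desired.
That model is far from the data, so there is no conflict with \cite{ZUR}.

Our local maxima lie near singular matrices on the boundary of $\L_+$. Such matrices attract the minimizers of
$\log\det$, a fact that is also exploited in rank minimization~\cite{FHB}.
Let $A(x)$ be a symmetric matrix whose entries are polynomials in $x\in\R^d$.
Let $Y$ be a constant matrix with the same rows and with $k\ge0$ columns.
Select $s\ge1$ of the indices, list them last, and write
$$A=\begin{bmatrix}P&B^T\\ B&C\end{bmatrix},\quad Y=\begin{bmatrix}Y_1\\ Y_2\end{bmatrix},\qquad
Z=C-BP^{-1}B^T,\quad T=Y_2-BP^{-1}Y_1 .$$
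We call $x^*$ a \emph{well} of $(A,Y)$ if, for some such selection, $P(x^*)$ is positive definite and the map
$x\mapsto(Z,T)\in\S^s\times\R^{s\times k}$ vanishes at $x^*$ with invertible Jacobian.

\begin{lem}\label{lem:well}
Let $A(x)$ and $A'(x')$ be affine-linear in $d$ and $d'$ variables, with sizes adding up to less than $n$.
Suppose $(A,Y)$ has $w\ge1$ wells and $(A',Y')$ has $w'\ge1$ wells.
For each compact $\mathcal K\subset\S^n_+$, some model of dimension $d+d'+1$ in $\S^n$ has at least $ww'$ local maxima
for every $S\in\mathcal K$. The same holds, with $d'=0$ and $w'=1$, if the second pair is absent.
\end{lem}

\begin{proof}
Let $\L$ be the span of the matrices $\Sigma(x,x')=\diag(I_r,A(x),A'(x'))$, where $r\ge1$ fills up the size to $n$.
The existence of wells shows that $A$ and $A'$ are injective, so $\dim\L=d+d'+1$. For small $\delta>0$, set
$$S_\delta\;=\;\diag\bigl(I_r,\;YY^T+\delta I,\;Y'Y'^T+\delta I\bigr).$$
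Then $h_{S_\delta}=\det A\cdot\det A'\cdot(r+t+t')^n$, where $t=\tr((YY^T+\delta I)A^{-1})$, and likewise for $t'$.

Choose disjoint closed balls around the wells, so small that $P$ stays positive definite and $(Z,T)$ is a coordinate system.
In such a ball, $A$ is positive definite if and only if $Z$ is. Block inversion gives
\begin{equation}\label{eq:t}
t\;=\;\tr\bigl(P^{-1}(Y_1Y_1^T+\delta I)\bigr)+\tr\bigl(Z^{-1}(TT^T+\delta I+\delta BP^{-2}B^T)\bigr).
\end{equation}
Let $0<\zeta_1\le\cdots\le\zeta_s$ be the eigenvalues of $Z$. By \eqref{eq:t}, we have $t\zeta_i\ge\delta$ for all $i$, and
$t\zeta_s\ge\|T\|^2+\delta$. Therefore
\begin{equation}\label{eq:barrier}
(1+t)^s\det Z\;\ge\;\delta^{s-1}\bigl(\zeta_s+\|T\|^2+\delta\bigr).
\end{equation}
The right side is always at least $\delta^s$. On the boundary of the ball it is at least $c\,\delta^{s-1}$,
where $c>0$ does not depend on $\delta$.

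Now consider the positive definite part of a product of two balls. We have $\det A=\det P\det Z$ and
$(r+t+t')^n\ge(1+t)^s(1+t')^{s'}$. So \eqref{eq:barrier} shows that $h_{S_\delta}\ge c'\delta^{s+s'-1}$ on the boundary of the product.
At the interior point with $Z=\delta I$, $Z'=\delta I$, $T=0$ and $T'=0$, both $t$ and $t'$ stay bounded by \eqref{eq:t}.
There we have $h_{S_\delta}=O(\delta^{s+s'})$.

Fix $\kappa$ with $\kappa^{-1}I_n\preceq S\preceq\kappa I_n$ on $\mathcal K$. For $S\in\mathcal K$, put $S'=S_\delta^{1/2}SS_\delta^{1/2}$.
By \eqref{eq:robust}, once $\delta$ is small, $h_{S'}$ is smaller at our interior point than anywhere on the boundary of the product.
It also tends to infinity as $\Sigma(x,x')$ becomes singular. Hence $h_{S'}$ has a local minimum inside each of the $ww'$ products.
The model $S_\delta^{-1/2}\L S_\delta^{-1/2}$ has the required property.
\end{proof}

It remains to build small matrices with many wells. Their entries are made from three kinds of \emph{labels},
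indexed by $j=1,\ldots,q$:
$$\alpha_j(y,z)=z-2jy+j^2,\qquad\beta_j(y,z)=z-y^2+\Bigl(\frac{j}{4q}\Bigr)^2,\qquad\gamma_j(x)=x-j .$$
The lines $\alpha_i=0$ bound a convex polygonal region, and each parabola $\beta_j=0$ crosses each of its edges.
Indeed, $\alpha_i=\beta_j=0$ has a solution $p_{ij}$ with $y=i+j/(4q)$. At $p_{ij}$, the Jacobian of $(\alpha_i,\beta_j)$ is
$2(y-i)\ne0$, the other $\beta_{j'}$ are nonzero, and
\begin{equation}\label{eq:pos}
\alpha_{i'}\;=\;(y-i')^2-\Bigl(\frac{j}{4q}\Bigr)^2\;\ge\;\frac9{16}-\frac1{16}\;>\;0\qquad\hbox{for }i'\ne i .
\end{equation}

The labels $\beta_j$ are quadratic, so we need to \emph{linearize} them. Let $\tau>0$ be a small parameter.
Suppose that $\tau^a\beta_j$, with an integer $a\ge1$, is the entry in an off-diagonal position $(u,v)$.
Delete the term $-\tau^ay^2$ from that entry and its mirror image. Then adjoin a new row and column,
with diagonal entry $1$ and with entries $\tau^{a/2}y$ in positions $u$ and $v$. Extend $Y$ by a zero row.
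Doing this for all quadratic entries produces an affine-linear matrix $A$.
The Schur complement $\hat A$ of the new identity block is the original matrix, except that some diagonal entries are changed by
polynomials divisible by $\tau$. Since Schur complements can be taken in stages,
every well of $(\hat A,Y)$ is a well of $(A,Y)$.

\begin{lem}\label{lem:tree}
For $d\ge2$, there is an affine-linear pair $(A,Y)$ in $d$ variables, of size $(d+1)q+1$, with at least $q^d$ wells.
\end{lem}

\begin{proof}
Put $k=d-1$. The variables are $y,z,x_2,\ldots,x_k$. Form a tree by attaching $q$ leaves and $k$ paths with $q$ edges to a central vertex $o$.
Our matrix is indexed by the vertices, and its off-diagonal entries are supported on the edges.
The diagonal entry is $\alpha_i$ at the $i$th attached leaf, and it is $1$ at all other vertices. The edges from $o$ to these leaves have entry $\tau$.
The $j$th edge of path $1$ has entry $\tau\beta_j$. For $l\ge2$, the $j$th edge of path $l$ has entry $\tau\gamma_j(x_l)$.
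The columns of $Y$ are the unit vectors at the far ends of the paths. After linearization, the size is $1+q+kq+q$.

Consider one of the $q^d$ points with $(y,z)=p_{ij}$ and $x_l\in\{1,\ldots,q\}$. Select the $i$th leaf in $\hat A$, so $s=1$.
At $\tau=0$, the block $P$ is diagonal, and it is positive definite by \eqref{eq:pos}. We have $Z=\alpha_i+O(\tau^2)$.
The entry $T_l$ is $-\tau$ times the entry of $P^{-1}$ indexed by $o$ and the end of path $l$.
The graph of $P$ is a tree. By Cramer's rule, that entry of $P^{-1}$ is, up to sign, the product of the entries along the path,
times the principal minor complementary to the path, divided by $\det P$. This ratio of determinants is $1$ at $\tau=0$.
Hence $(Z,\tau^{-q-1}T)$ is analytic at $\tau=0$, where it equals
$$\Bigl(\alpha_i,\ \pm\prod_{j'}\beta_{j'},\ \pm\prod_{j'}\gamma_{j'}(x_2),\ \ldots,\ \pm\prod_{j'}\gamma_{j'}(x_k)\Bigr).$$
Our point is a nondegenerate zero of this map. By the implicit function theorem, it deforms to a well for small $\tau>0$.
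\end{proof}

Lemma~\ref{lem:tree} spends $q$ rows on each variable. That is enough for fixed $m$.
To reach the upper bound in general, a group of $q$ rows must serve about $\sqrt m$ variables at once.
We achieve this with wells of higher corank. Real solutions are obtained from a Gr\"obner degeneration
to coordinate subspaces, a technique known from Schubert calculus~\cite{HSS}.

We need Conca's theorem~\cite{Con}. Let $\mathcal I$ be the ideal of $(r+1)$-minors of a symmetric matrix $X$ of
indeterminates of size $r+s$. It has codimension $\binom{s+1}{2}$. For a term order that selects main diagonals, its initial ideal
$\mathcal J$ is generated by the squarefree monomials
\begin{equation}\label{eq:conca}
X_{u_0v_0}X_{u_1v_1}\cdots X_{u_rv_r},\qquad u_0<\cdots<u_r,\quad v_0<\cdots<v_r,\quad u_p\le v_p .
\end{equation}
Substitute $\tau^{(u-v)^2}X_{uv}$ for $X_{uv}$. By the rearrangement inequality, \eqref{eq:conca} is the unique term of lowest order in $\tau$
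in the minor with rows $u_p$ and columns $v_p$. So the limit of the substituted ideals $\mathcal I_\tau$ contains $\mathcal J$.
It equals $\mathcal J$, because the Hilbert functions agree. Thus the ideals $\mathcal I_\tau$ form a flat family over the $\tau$-line,
defined over $\R$, with $\mathcal I_0=\mathcal J$; see \cite[Theorem 15.17]{Eis}.

\begin{lem}\label{lem:band}
For $s\ge3$ and $d=\binom{s+1}{2}$, there is an affine-linear pair $(A,Y)$ in $d$ variables, of size $s+(3s-1)q$,
with at least $q^d$ wells.
\end{lem}

\begin{proof}
We take $k=0$, so $Y$ and $T$ are absent. The $d$ pairs $(a,b)$ with $1\le a\le b\le s$ are called \emph{cells}.
Each diagonal cell $(a,a)$ gets an off-diagonal partner, namely $(a,a+1)$ for $a<s$ and $(1,s)$ for $a=s$.
The partners are distinct because $s\ge3$. The cell $(a,a)$ carries the labels $\alpha_j(y_a,z_a)$, and its partner carries
the labels $\beta_j(y_a,z_a)$. Every other cell has its own variable $x_{ab}$ and carries the labels $\gamma_j(x_{ab})$.
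There are $d$ variables in total.

Let $r=(2s-1)q$. We fill a symmetric matrix $X$ of size $r+s$ by placing the $j$th label of the cell $(a,b)$ in position
$$(a+t,\;b+t),\qquad\hbox{where }\ t=(a+b-2)q+j .$$
These positions are distinct. All remaining entries on or above the diagonal are $1$.
We linearize the matrix $(\tau^{(u-v)^2}X_{uv})$. This adds $sq$ rows, so the size is as claimed.
The Schur complement has the form $\hat A_{uv}=\tau^{(u-v)^2}\hat X_{uv}$, where $\hat X$ is polynomial in $\tau$ and the variables,
and $\hat X=X$ at $\tau=0$.

Choose one label from each cell, in one of $q^d$ ways. Let $t_{ab}\in\{1,\ldots,r\}$ be the corresponding shifts, and
let $\mathcal D$ be the set of the $d$ positions $(a+t_{ab},b+t_{ab})$. The points $p_{ij}$ furnish a nondegenerate common zero $x^*$ of the
chosen labels. The matrix $X^*=X(x^*)$ vanishes, on and above the diagonal, exactly in the positions $\mathcal D$.
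By \eqref{eq:pos}, its $r$ nonzero diagonal entries are positive.

We claim that each monomial \eqref{eq:conca} contains a variable from $\mathcal D$. Write $u_p=a_p+p$ and $v_p=b_p+p$.
Then the $(a_p,b_p)$ are cells, and both coordinates are weakly increasing in $p$.
By our choice of shifts, $p\mapsto t_{a_pb_p}$ is a weakly increasing map from $\{0,\ldots,r\}$ to itself.
Such a map has a fixed point $p$, and then $(u_p,v_p)\in\mathcal D$. This proves the claim.

Hence $X^*$ lies on $V(\mathcal J)$, which is a reduced union of coordinate subspaces of codimension at least $d$.
Only $d$ coordinates vanish at $X^*$. So, locally at $X^*$, the ideal $\mathcal J$ is generated by the $X_{uv}$ with $(u,v)\in\mathcal D$.
By flatness, these generators lift. That is, there are $d$ real functions $f_{uv}(X,\tau)$, regular near $(X^*,0)$,
that generate $\mathcal I_\tau$ there and satisfy $f_{uv}(X,0)=X_{uv}$.
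At $\tau=0$, the functions $f_{uv}(\hat X,\tau)$ are the chosen labels.
By the implicit function theorem, they have a nondegenerate real common zero near $x^*$ for small $\tau>0$.

Select the $s$ indices at which the diagonal of $X^*$ vanishes. As $\tau\to0$, the complementary block $P$ of $\hat A$ tends to a
positive diagonal matrix. Where $P$ is invertible, the entries of $Z$ generate the same ideal as the $(r+1)$-minors of $\hat A$.
So our zero is a nondegenerate zero of $Z$, and it is a well. Different choices of labels give different points $x^*$,
and hence different wells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $m=2$ we use Example~\ref{ex:pencil}. By \eqref{eq:robust}, the limit computed there is the same, uniformly, for all data
between $\kappa^{-1}S$ and $\kappa S$. We conclude by applying the congruence with $S^{-1/2}$.

For $3\le m\le8$, combine Lemma~\ref{lem:well} with Lemma~\ref{lem:tree} for $d=m-1$.
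This requires $n\ge mq+2$, which holds because $m+2\le9\sqrt m$.

For $m\ge9$, let $s\ge3$ be maximal with $\binom{s+1}{2}\le m-3$. Then $m-1=\binom{s+1}{2}+d$ with $2\le d\le s+2$.
Apply Lemma~\ref{lem:well} to the pair from Lemma~\ref{lem:band} for $s$ and the pair from Lemma~\ref{lem:tree} for $d$.
Since $s<\sqrt{2m}$, the required size is
$$s+(3s-1)q+(d+1)q+2\;\le\;(5s+4)q\;\le\;9q\sqrt m .$$
The product of the numbers of wells is at least $q^{m-1}$.
\end{proof}

\begin{exmp}
For $m=3$ and $n=3q+2$, the construction gives $q^2$ modes. The generic ML degree is $3n^2-9n+7=27q^2+9q+1$ by \cite{Man}.
For $m=9$ we have $s=3$ and $d=2$, and we get $q^8$ modes with $n=11q+5$.
Thus a model with nine parameters on $115$ random variables can have $10^8$ modes.
\end{exmp}

\section{Hyperplanes}\label{sec6}

At the far end of the range for $m$, the ML degree is a poor guide to the number of modes.
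For generic hyperplanes, the values in \cite[Table 1]{STZ} are $2^{n-1}-1$. Only one local maximum was observed for them,
and \cite[Section 6]{STZ} asks for a proof of uniqueness. There can in fact be a second mode, but never a third.
The argument resembles Mart\'inez's analysis of quadratic functions on a sphere~\cite{Mar}.

\begin{thm}\label{thm:hyper}
A model of codimension one in $\S^n$ has at most two modes. For each $n\ge4$, two modes occur
on a nonempty open set of pairs $(\L,S)$.
\end{thm}

\begin{proof}
We may assume that $(\L,S)$ is generic, so all critical points are nondegenerate. After a congruence, $S=I_n$ and
$\L^\perp$ is spanned by $A=\diag(a_1,\ldots,a_n)$, where $a_1<\cdots<a_n$ and $\tr A>0$.
We have $a_1<0$ because $\L_+\ne\emptyset$.

A critical point satisfies $K^2-K=\lambda A$. Here $\lambda\ne0$, as $I_n\notin\L$.
So $K$ commutes with $A$, and $K=\diag(k_1,\ldots,k_n)$. In terms of $v_i=2k_i-1$, the equations \eqref{eq:score} become
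$$v_i^2=1+4\lambda a_i\quad\hbox{for all }i,\qquad v_1+\cdots+v_n=n .$$
For a real solution, $\sum v_i^2\ge n$. This implies $\lambda>0$, so $|v_1|<1$ and $|v_1|<|v_j|$ for $j\ge2$.
The Hessian of $-\ell$ is the quadratic form
\begin{equation}\label{eq:hess}
U\;\mapsto\;2\tr(K^2UKU)-\tr(KUKU)\;=\;\frac12\sum_{i,j}k_ik_j(v_i+v_j)\,u_{ij}^2 .
\end{equation}
The off-diagonal entries of $U\in\L$ are unconstrained. At a mode we therefore have $v_1+v_j\ge0$, and hence $v_j>0$, for $j\ge2$.
Put $b_j=a_j/a_1$, which is less than $1$ for $j\ge2$. Then $v=v_1$ is a solution in $(-1,1)$ of
$$F(v)\;:=\;v+\sum_{j=2}^n\sqrt{1-b_j+b_jv^2}\;=\;n .$$
Conversely, each such solution gives a critical point in $\L_+$ at which the off-diagonal terms of \eqref{eq:hess} are positive.
It is a mode if and only if $\sum k_i^2v_iu_{ii}^2$ is positive definite on the hyperplane $\sum a_iu_{ii}=0$.

We claim that the modes are the solutions with $F'(v)>0$, and that these include all solutions with $v\ge0$.
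For $v=0$, the form is positive definite on the hyperplane and $F'(0)=1$.
For $v\ne0$, we use $b_i=(1-v_i^2)/(1-v^2)$, $\sum v_i=n$ and $v_i-1=2\lambda a_i/k_i$ to get
$$F'(v)\;=\;\sum_{i=1}^n\frac{b_iv}{v_i}\;=\;\frac{v}{1-v^2}\sum_{i=1}^n\frac{(v_i-1)^2}{v_i}
\;=\;\frac{4\lambda^2v}{1-v^2}\sum_{i=1}^n\frac{a_i^2}{k_i^2v_i}.$$
If $v>0$, then the form is positive definite and $F'(v)>0$. If $v<0$, then the form has exactly one negative square.
In that case it is positive definite on the hyperplane if and only if the last sum is negative. This proves the claim.

For $-1<v\le0$ we have
$$F'''(v)\;=\;-3v\sum_{j=2}^n\frac{(1-b_j)\,b_j^2}{(1-b_j+b_jv^2)^{5/2}}\;\ge\;0,$$
so $F'$ is convex there. Suppose there were three modes. They would be separated by two solutions with $F'\le0$,
and both of these are negative by the claim. The middle mode lies between them and has $F'>0$. This contradicts convexity.

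For sharpness, let $n\ge4$ and take $A$ generic and close to $\diag(-1,\ldots,-1,n^2-2)$. Then $F$ is uniformly close to
$$F_0(v)\;=\;v+(n-2)|v|+\sqrt{n^2-1-(n^2-2)v^2}.$$
We have $F_0(-1)=n-2$ and $F_0(0)<n$. At $v=\pm1/n$ the square root exceeds $n-1/n$, so $F_0(\pm1/n)>n$.
Hence $F$ crosses the level $n$ upwards in $(-1,-1/n)$ and again in $(0,1/n)$.
By nondegeneracy, $F'>0$ at both crossings. They give two modes, which persist under perturbations of $(\L,S)$.
\end{proof}

\begin{prob}
How does $M\bigl(n,\binom{n+1}{2}-c\bigr)$ grow with $n$ for fixed $c\ge2$?
\end{prob}

\section{Brownian Motion Tree Models}\label{sec7}

We finally turn to real solutions of \eqref{eq:score} that lie outside the cone. These are critical points of
$-\log|\det\Sigma|-\tr(SK)$, and they are often local maxima \cite[Tables 3 and 4]{STZ}.
They are controlled by the dual likelihood $\log\det\Sigma-\tr(W\Sigma)$, whose critical points are given by $K-W\in\L^\perp$.
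The \emph{dual ML degree} of $\L$ is their number for generic $W$. In other words, it is the degree of the map
$$G:\ \{\Sigma\in\L_\C:\det\Sigma\ne0\}\;\longrightarrow\;(\S^n/\L^\perp)\otimes\C,\qquad\Sigma\;\mapsto\;\Sigma^{-1}+\L_\C^\perp .$$

\begin{thm}\label{thm:dual}
Let $\L$ be a model of dual ML degree one, and let $S\in\S^n_+$. Then every real solution of \eqref{eq:score} is positive definite.
\end{thm}

\begin{proof}
Let $\Sigma$ be a real solution. The matrix $W=KSK$ is positive definite, and \eqref{eq:score} says that $G(\Sigma)$ is the class of $W$.
The dual likelihood for this $W$ attains its maximum on $\L_+$ at a point $\check\Sigma$, where its Hessian is negative definite.
So $G(\check\Sigma)=G(\Sigma)$, and $G$ has a holomorphic local inverse $\psi$ that takes this common value to $\check\Sigma$.

The generic fiber of $G$ is a single point. Hence $\psi(G(\Sigma'))=\Sigma'$ for a dense set of matrices $\Sigma'$ near $\Sigma$.
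By continuity, $\Sigma=\psi(G(\Sigma))=\check\Sigma$.
\end{proof}

The Brownian motion model of a rooted tree with $n$ leaves is spanned by the matrices $e_Ae_A^T$,
where $e_A$ is the indicator vector of the set $A$ of leaves below a vertex. As in \cite[Section 7]{STZ}, no sign conditions are imposed on the coefficients.
Two observations about binary trees are reported in \cite[Section 6]{STZ}. The dual ML degree was one, and every real
local maximum was positive definite. The first is proved in \cite[Theorem 7.3]{STZ}; see also \cite{BCEMR}.
The second was tested for $n=5,6$ and suggested as a conjecture for larger $n$.
By Theorem~\ref{thm:dual}, it is a consequence of the first.

\begin{cor}
For the Brownian motion model of a binary tree, and for any $S\in\S^n_+$, all real critical points of the likelihood function
are positive definite.
\end{cor}

The same conclusion holds for the covariance graph model of a chordal graph, because its dual ML degree is also one
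\cite[Proposition 6.2]{STZ}.

\begin{thebibliography}{MMMSV}

\bibitem[And]{And} T.~W. Anderson, Estimation of covariance matrices which are linear combinations or whose inverses are linear
combinations of given matrices, in \emph{Essays in Probability and Statistics}, University of North Carolina Press, 1970, 1--24.

\bibitem[BCEMR]{BCEMR} T.~Boege, J.~I. Coons, C.~Eur, A.~Maraj and F.~R\"ottger, Reciprocal maximum likelihood degrees of
Brownian motion tree models, \emph{Le Matematiche} 76 (2021), arXiv:2009.11849.

\bibitem[Con]{Con} A.~Conca, Gr\"obner bases of ideals of minors of a symmetric matrix, \emph{J. Algebra} 166 (1994), 406--421.

\bibitem[CMR]{CMR} J.~I. Coons, O.~Marigliano and M.~Ruddy, Maximum likelihood degree of the two-dimensional linear Gaussian
covariance model, \emph{Algebr. Stat.} 11 (2020), 107--123.

\bibitem[DGS]{DGS} S.~Di Rocco, L.~Gustafsson and L.~Schaffler, Gaussian likelihood geometry of projective varieties,
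\emph{SIAM J. Appl. Algebra Geom.} 8 (2024). Numbering as in arXiv:2208.12560.

\bibitem[vdD]{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem[DR]{DR} M.~Drton and T.~S. Richardson, Multimodality of the likelihood in the bivariate seemingly unrelated regressions
model, \emph{Biometrika} 91 (2004), 383--392.

\bibitem[Eis]{Eis} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem[EFSS]{EFSS} C.~Eur, T.~Fife, J.~A. Samper and T.~Seynnaeve, Reciprocal maximum likelihood degrees of diagonal linear
concentration models, \emph{Le Matematiche} 76 (2021), arXiv:2011.14182.

\bibitem[FHB]{FHB} M.~Fazel, H.~Hindi and S.~Boyd, Log-det heuristic for matrix rank minimization with applications to Hankel and
Euclidean distance matrices, \emph{Proc. American Control Conference}, 2003, 2156--2162.

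\bibitem[HSS]{HSS} B.~Huber, F.~Sottile and B.~Sturmfels, Numerical Schubert calculus, \emph{J. Symbolic Comput.} 26 (1998), 767--788.

\bibitem[KK]{KK} K.~Kaveh and A.~G. Khovanskii, Moment polytopes, semigroup of representations and Kazarnovskii's theorem,
\emph{J. Fixed Point Theory Appl.} 7 (2010). Numbering as in arXiv:1003.0245.

\bibitem[Kaz]{Kaz} B.~Ya. Kazarnovskii, Newton polyhedra and the Bezout formula for matrix-valued functions of finite-dimensional
representations, \emph{Funct. Anal. Appl.} 21 (1987), 319--321.

\bibitem[Man]{Man} L.~Manivel, Proof of a conjecture of Sturmfels, Timme and Zwiernik, arXiv:2108.11085.

\bibitem[MMMSV]{MMMSV} L.~Manivel, M.~Micha{\l}ek, L.~Monin, T.~Seynnaeve and M.~Vodi\v{c}ka, Complete quadrics: Schubert calculus for
Gaussian models and semidefinite programming, arXiv:2011.08791.

\bibitem[Mar]{Mar} J.~M. Mart\'inez, Local minimizers of quadratic functions on Euclidean balls and spheres,
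\emph{SIAM J. Optim.} 4 (1994), 159--176.

\bibitem[STZ]{STZ} B.~Sturmfels, S.~Timme and P.~Zwiernik, Estimating linear covariance models with numerical nonlinear algebra,
\emph{Algebr. Stat.} 11 (2020), 31--52. Numbering as in arXiv:1909.00566v1.

\bibitem[ZUR]{ZUR} P.~Zwiernik, C.~Uhler and D.~Richards, Maximum likelihood estimation for linear Gaussian covariance models,
\emph{J. R. Stat. Soc. Ser. B} 79 (2017), 1269--1292.

\end{thebibliography}

\end{document}
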